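# The critical order of well-posedness for linearly perturbed monotone equilibrium problems in Hilbert and Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded closed convex subset of a $p$-uniformly convex Banach space, an arbitrarily small linear perturbation makes a lower semicontinuous convex minimization problem well-posed of order $p$. We show that for monotone equilibrium problems the order can double, and no more. Every real set-valued equilibrium problem of monotone type on a bounded subset of such a space has a dense set of linear perturbations which are well-posed of every order $s>2p$. An explicit problem on the unit ball of $\ell_p$, $p\ge2$, has no small linear perturbation which is well-posed of an order $s<2p$. Thus the critical order is $4$ in infinite dimensional Hilbert spaces and $2\max\{r,2\}$ in $L^r[0,1]$, $1<r<\infty$. Whether the critical order itself is always attained is left open. The example also gives a Hölder continuous monotone operator on $\ell_2$ which is nowhere Gâteaux differentiable. Finally, we construct in $\ell_p$, $p\geq 2$, a monotone concave-convex problem with two criteria which no small linear perturbation makes M-well-posed.

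**Mathematics Subject Classification (2020):** 49K40, 49J53, 47H05, 46B20.

**Keywords:** Set-valued equilibrium problems, well-posedness, maximizing sequences, monotone operators, linear perturbations.

## 1. Introduction

A problem is well-posed in the sense of Tykhonov when its approximate solutions approach its exact solutions. For vector optimization, Miglierina and Molho [12] derived a property of this kind from convexity. Bianchi et al. [1] introduced M-well-posedness for vector equilibrium problems, and Miholca [14] extended it to set-valued problems. In finite dimensions, these authors obtain M-well-posedness from concavity and continuity assumptions when the solution set is bounded. The infinite dimensional theorems in [14] require compactness of the feasible set, or of its part outside the solution set. It is natural to ask what remains true on a set such as the ball of a Hilbert space.

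For minimization the answer is classical. Convexity no longer implies well-posedness, but a small linear perturbation restores it, by the variational principle of Stegall [18]. In a Hilbert space one can even obtain quadratic growth around the minimizer, and in a $p$-uniformly convex space growth of order $p$. In dual form, these results are due to Fabian [6] and to Borwein and Preiss [4]. For generic results using nonlinear perturbations, see Rocca [17] on pointwise well-posedness in vector optimization and Gaumont et al. [7] on supinf problems.

A monotone equilibrium problem need not have an objective function to which a variational principle could be applied. Its solution does depend monotonically on the linear perturbation. Hence the generic continuity theorem of Kenderov [9] gives qualitative well-posedness in reflexive spaces; see Preiss and Zajíček [16] for the size of the exceptional set. These results give no order of well-posedness. In finite dimensions, monotone operators are differentiable almost everywhere by the theorem of Mignot [13], which gives order $2$, as for minimization. Second order behaviour in infinite dimensions was studied for convex functions by Borwein and Noll [3]. We are not aware of an earlier determination of the order for general monotone problems.

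We prove that in $p$-uniformly convex spaces every order above $2p$ can be achieved, and that in $\ell_p$, $p\ge2$, no order below $2p$ can be guaranteed. In Hilbert spaces the critical order is therefore $4$. In terms of operators, a monotone operator on an open subset of a Hilbert space is, at a dense set of points, pointwise Hölder with every exponent below $1/3$, and the number $1/3$ cannot be increased. These results concern one criterion. With two monotone criteria, we show that even qualitative M-well-posedness can fail in Hilbert space under all small linear perturbations.

Section 2 contains the definitions and the known results that we use. Section 3 proves the perturbation theorem, and Section 4 shows that the number $2p$ is optimal. Section 5 treats two criteria.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. We write $B(x,r)$ for a closed ball. For $2\le p<\infty$, the space $X$ is *$p$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^p$. Such a space is reflexive. By Xu [19], there is $c_0>0$ such that every $x\in X$ admits $j_x\in X^*$ with $\|j_x\|=p\|x\|^{p-1}$ and

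$$\|y\|^p\ge\|x\|^p+\langle j_x,y-x\rangle+c_0\|y-x\|^p\quad\text{for all }y\in X. \tag{2.1}$$

Let $Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $K_0=K\setminus\{0\}$. Let $D\subseteq X$ be nonempty and let $f:D\times D\rightrightarrows Y$ have nonempty values. Following [14], the problem (SEP) is to find $\bar x\in D$ with

$$f(\bar x,y)\cap(-K_0)=\emptyset\quad\text{for all }y\in D.$$

Its solution set is denoted by $S_0$. Its gap map is

$$\varphi(x)=\{z\in f(x,D): f(x,D)\cap(z-K_0)=\emptyset\}.$$

**Definition 2.1.** [1], [14] A sequence $(x_n)\subseteq D$ is *maximizing* if $\operatorname{dist}(0,\varphi(x_n))\to0$. A problem with $S_0\ne\emptyset$ is *M-well-posed* if $\operatorname{dist}(x_n,S_0)\to0$ for every maximizing sequence.

For a continuous linear map $\xi:X\to Y$, we denote by (SEP$_\xi$) the problem for the perturbed bifunction

$$f_\xi(x,y)=f(x,y)-\xi(y-x).$$

When $Y=\mathbb R$, we put $g_\xi(x)=-\inf f_\xi(x,D)$. Then $x$ solves (SEP$_\xi$) exactly when $g_\xi(x)\le0$, and the gap map of $f_\xi$ equals $\{-g_\xi(x)\}$ wherever it is nonempty.

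**Definition 2.2.** Let $Y=\mathbb R$ and $s>0$. The problem (SEP$_\xi$) is *well-posed of order $s$* if it has a solution $\bar x$ and there is $c>0$ such that

$$g_\xi(x)\ge c\|x-\bar x\|^s\quad\text{for all }x\in D.$$

Such a problem has a unique solution and is M-well-posed.

A set $M\subseteq X\times X^*$ is *monotone* if $\langle\xi-\xi',x-x'\rangle\ge0$ for all $(x,\xi),(x',\xi')\in M$. A map between $X$ and $X^*$, in either direction, is monotone if its graph is.

For convex $D$, a *monotone bifunction* will mean a function $f:D\times D\to\mathbb R$ such that

$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,$$

each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is upper semicontinuous on segments.

We use the following standard results.

**Theorem 2.3.**

(i) [2] *If $f$ is a monotone bifunction on a nonempty weakly compact convex set, then (SEP) has a solution.*

(ii) [20] *Let $X$ be reflexive. A maximal monotone operator $X\rightrightarrows X^*$ with bounded domain is onto. So is a continuous monotone map $A:X\to X^*$ with $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.*

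(iii) [5] *If $M\subseteq X\times B(0,L)$ is monotone and $x\in X$, then there is $\xi\in X^*$ with $\|\xi\|\le L$ such that $M\cup\{(x,\xi)\}$ is monotone.*

Our positive theorem needs only that every perturbed problem have a solution which also solves the dual problem.

**Definition 2.4.** A map $f:D\times D\rightrightarrows\mathbb R$ is *of monotone type* if for every $\xi\in X^*$ there is $x\in D$ such that

$$\inf f_\xi(y,x)\le0\le\inf f_\xi(x,y)\quad\text{for all }y\in D. \tag{2.2}$$

**Example 2.5.** Let $X$ be reflexive.

(a) A monotone bifunction on a bounded closed convex set is of monotone type. This follows from Theorem 2.3(i) applied to $f_\xi$.

(b) Let $A:X\rightrightarrows X^*$ be maximal monotone with bounded domain $D$, and put

$$f(x,y)=\{\langle a,y-x\rangle:a\in A(y)\}.$$

Then (SEP) is the Minty variational inequality. Every $x$ with $\xi\in A(x)$ satisfies (2.2), so $f$ is of monotone type by Theorem 2.3(ii).

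## 3. Well-posedness under linear perturbations

In this section $X$ is $p$-uniformly convex. We first find balls on which a monotone map has small oscillation. Moving the argument so as to push the values into a thin slice of the range is the idea behind Kenderov's theorem (see [9], [15]). Here we also control how fast the range grows during this move.

**Lemma 3.1.** *There is a constant $C_0$, depending only on $p$ and $c_0$, with the following property. Let $T:B(\xi_0,r)\subseteq X^*\rightrightarrows X$ be monotone with nonempty values, and suppose that its range lies in a ball of radius $R$. Then, for every integer $n\ge1$, the ball $B(\xi_0,r)$ contains a ball of radius*

$$\frac r{2p}\,n^{-(2p-1)/p}$$

*whose image lies in a ball of radius $C_0R\,n^{-1/p}$.*

*Proof.* Translations and positive dilations of either variable preserve monotonicity. We may therefore assume that both given balls are unit balls centred at the origin.

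The function

$$m(\tau)=\sup\{\|x\|^p:x\in T(\xi),\ \|\xi\|\le\tau\},\qquad0\le\tau\le1,$$

is nondecreasing and takes values in $[0,1]$. Hence some $k\in\{0,\dots,n-1\}$ satisfies

$$m\Big(\frac{k+1}n\Big)\le m\Big(\frac kn\Big)+\frac1n.$$

Choose $\xi'$ with $\|\xi'\|\le k/n$ and $x'\in T(\xi')$ with $\|x'\|^p\ge m(k/n)-1/n$. Put

$$j=j_{x'},\qquad t=\frac1{2pn},\qquad\rho=t\,n^{-(p-1)/p}.$$

We show that $B(\xi'+tj,\rho)$ is the required ball.

Let $\xi=\xi'+tj+w$ with $\|w\|\le\rho$. Both $\|tj\|$ and $\rho$ are at most $1/(2n)$, so $\|\xi\|\le(k+1)/n\le 1$. Let $x\in T(\xi)$ and $d=\|x-x'\|$. By the choice of $k$ and $x'$,

$$\|x\|^p-\|x'\|^p\le\frac2n.$$

Monotonicity gives $\langle tj+w,x-x'\rangle\ge0$, and therefore $\langle j,x-x'\rangle\ge-\rho d/t$. Inequality (2.1) now yields

$$c_0d^p\le\frac2n+n^{-(p-1)/p}d.$$

Thus $v=n^{1/p}d$ satisfies $c_0v^p\le2+v$. Since $p>1$, this bounds $v$ by a constant $C_0$ depending only on $p$ and $c_0$. □

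**Theorem 3.2.** *Let $U\subseteq X^*$ be open and let $T:U\rightrightarrows X$ be monotone, with nonempty values and bounded range. There is a dense set of points $\bar\xi\in U$ at which $T(\bar\xi)$ is a singleton $\{\bar x\}$ and the following holds. For every $0<\alpha<1/(2p-1)$ there is $C_\alpha>0$ such that*

$$\|x-\bar x\|\le C_\alpha\|\xi-\bar\xi\|^\alpha\quad\text{for all }\xi\in U,\ x\in T(\xi). \tag{3.1}$$

*Proof.* Let $B_0\subseteq U$ be any ball, of radius $r_0>0$, and let the range of $T$ lie in a ball of radius $R_0>0$. For $k\ge1$, apply Lemma 3.1 with $n=2^k$ to the ball concentric with $B_{k-1}$ and of half its radius. We obtain a ball $B_k$ of radius $r_k$ whose image lies in a ball of radius $R_k$, where

$$r_k=\frac{r_{k-1}}{4p}\,2^{-k(2p-1)/p},\qquad R_k=C_0R_{k-1}2^{-k/p}.$$

Consequently,

$$\log_2r_k=-\frac{2p-1}{2p}k^2+O(k),\qquad\log_2R_k=-\frac{k^2}{2p}+O(k). \tag{3.2}$$

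The nested balls $B_k$ have a common point $\bar\xi$. Since $R_k\to0$, the set $T(\bar\xi)$ is a singleton $\{\bar x\}$. Since $\bar\xi\in B_{k+1}$, we also have $B(\bar\xi,r_k/2)\subseteq B_k$.

If $r_{k+1}/2<\|\xi-\bar\xi\|\le r_k/2$ and $x\in T(\xi)$, then $\|x-\bar x\|\le2R_k$. By (3.2), the sequence $R_k/r_{k+1}^\alpha$ is bounded whenever $\alpha<1/(2p-1)$. This proves (3.1) on $B(\bar\xi,r_0/2)$. Outside this ball, it follows from the boundedness of the range. As $B_0$ was arbitrary, the points $\bar\xi$ are dense. □

A monotone map is locally bounded in the interior of its domain [15]. Without the boundedness assumption, Theorem 3.2 therefore remains valid with (3.1) restricted to a neighbourhood of $\bar\xi$.

We now prove the main result. One perturbation can serve countably many problems at once.

**Theorem 3.3.** *Let $D$ be a nonempty bounded subset of a $p$-uniformly convex space $X$, and let $f^i:D\times D\rightrightarrows\mathbb R$, $i\ge1$, be of monotone type. There is a dense set of $\bar\xi\in X^*$ such that, for every $i$, the problem for $f^i_{\bar\xi}$ is well-posed of every order $s>2p$.*

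*Proof.* For each $i$ and $\xi$, choose a point $T_i\xi\in D$ satisfying (2.2) for $f^i$. If $x=T_i\xi$ and $x'=T_i\xi'$, then

$$\langle\xi,x'-x\rangle\le\inf f^i(x,x')\le\langle\xi',x'-x\rangle.$$

Hence $T_i$ is monotone. The map $T=\sum_i2^{-i}T_i$ is monotone and has bounded range. Let $\bar\xi$ be any point given by Theorem 3.2 for $T$.

Fix $i$ and $s>2p$, and put $\alpha=1/(s-1)$. Write $f=f^i$ and $\bar x=T_i\bar\xi$. By (2.2), $\bar x$ solves (SEP$_{\bar\xi}$) and $g_{\bar\xi}(\bar x)=0$. Since every summand of $T$ is monotone, (3.1) gives

$$\langle\xi-\bar\xi,T_i\xi-\bar x\rangle\le C\|\xi-\bar\xi\|^{1+\alpha},\qquad C=2^iC_\alpha. \tag{3.3}$$

Let $x\in D$ with $d=\|x-\bar x\|>0$. Choose $u\in X^*$ with $\|u\|=1$ and $\langle u,x-\bar x\rangle=d$. For $r>0$, put $\xi=\bar\xi+ru$ and $x'=T_i\xi$. The first inequality of (2.2) gives $\inf f_\xi(x,x')\le0$. Therefore, by (3.3),

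$$g_{\bar\xi}(x)\ge-\inf f_{\bar\xi}(x,x')\ge\langle\xi-\bar\xi,x-x'\rangle\ge rd-Cr^{1+\alpha}.$$

Taking $r=(d/(2C))^{1/\alpha}$, we obtain $g_{\bar\xi}(x)\ge\frac12(2C)^{-1/\alpha}d^s$. □

**Remark 3.4.** For comparison, we recall why minimization admits order $p$. Let $D$ be bounded, closed and convex, and let $f(x,y)=F(y)-F(x)$, where $F$ is lower semicontinuous and bounded below. Given $\varepsilon>0$, Stegall's principle [18] provides $\zeta\in X^*$ with $\|\zeta\|<\varepsilon$ such that $F-\varepsilon\|\cdot\|^p-\zeta$ has a minimizer $\bar x$ on $D$. By (2.1), the perturbation $\xi=\zeta+\varepsilon j_{\bar x}$ satisfies $g_\xi(x)\ge\varepsilon c_0\|x-\bar x\|^p$.

## 4. Optimality of the order

From now on $2\le p<\infty$ and $q=p/(p-1)\le2$. On $\ell_p$ and $\ell_q$, let $Q_n$ be the projection onto the coordinates $j\ge n$, and let $P_n=I-Q_n$. The unit vectors are denoted by $e_n$. For $x,y\in\ell_p$, define

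$$\sigma_j(x)=\sum_{i\ge j}|x_i|^p,\qquad f(x,y)=\frac1p\sum_{j\ge1}\sigma_j(x)\big(|y_j|^p-|x_j|^p\big). \tag{4.1}$$

For $p=2$, this is a polynomial of degree four. The derivative of $f(x,\cdot)$ at $x$ is $Ax$, where the continuous map $A:\ell_p\to\ell_q$ is given by

$$(Ax)_j=\sigma_j(x)|x_j|^{p-2}x_j.$$

The bifunction (4.1) is built from the bilinear form $\sum_{j\le i}a_ib_j$ on $\ell_1$. The skew part of this form is, up to a factor, the operator of Gossez [8].

**Lemma 4.1.** *The following assertions hold.*

(i) *The function $f$ is a continuous monotone bifunction on $\ell_p$.*

(ii) *There is $c>0$ such that $\langle Ax-Ay,x-y\rangle\ge c\|x-y\|^{2p}$ for all $x,y$.*

(iii) *If $Q_ny=0$, then $\langle Ax-Ay,x-y\rangle\ge\frac14\|Q_nx\|^{2p}$.*

(iv) *For all $x$ and $n$,*

$$\tfrac12\|Q_nx\|^{2p-1}\le\|Q_nAx\|\le\|Q_nx\|^{2p-1}.$$

(v) *The map $A$ is a bijection of $\ell_p$ onto $\ell_q$.*

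*Proof.* Clearly $f$ is continuous, is convex in $y$, and vanishes on the diagonal. With $a_j=|x_j|^p-|y_j|^p$, we have

$$p\big(f(x,y)+f(y,x)\big)=-\sum_{j\le i}a_ia_j=-\frac12\Big(\sum_ja_j\Big)^2-\frac12\sum_ja_j^2\le0.$$

This proves (i). The same identity for the double sum gives

$$\sum_{j\ge n}\sigma_j(x)|x_j|^p\ge\tfrac12\|Q_nx\|^{2p}. \tag{4.2}$$

For real $a,b$, put

$$\beta(a,b)=\frac{|b|^p-|a|^p}p-|a|^{p-2}a(b-a).$$

Then $\beta(a,0)=|a|^p/q$. Also $\beta(a,b)\ge c_1|a-b|^p$ for some $c_1>0$, by (2.1) in $\mathbb R$. We have

$$f(x,y)=\langle Ax,y-x\rangle+\sum_j\sigma_j(x)\beta(x_j,y_j). \tag{4.3}$$

Add to (4.3) the same identity with $x$ and $y$ interchanged. By (i),

$$\langle Ax-Ay,x-y\rangle\ge\sum_j\sigma_j(x)\beta(x_j,y_j)+\sum_j\sigma_j(y)\beta(y_j,x_j). \tag{4.4}$$

Since $\sigma_j(x)+\sigma_j(y)\ge2^{1-p}\sigma_j(x-y)$, assertion (ii) follows from (4.4) and from (4.2) applied to $x-y$. If $Q_ny=0$, the terms with $j\ge n$ in the first sum of (4.4) add up to at least $\|Q_nx\|^{2p}/(2q)$. This proves (iii).

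The left side of (4.2) equals $\langle Q_nAx,Q_nx\rangle$, which gives the lower bound in (iv). The upper bound follows from $\sigma_j(x)\le\|Q_nx\|^p$ for $j\ge n$. Finally, (ii) shows that $A$ is injective, monotone and coercive, so (v) follows from Theorem 2.3(ii). □

In the rest of the paper, $T=A^{-1}$. By (iv), $Q_nT\xi=0$ if and only if $Q_n\xi=0$.

**Theorem 4.2.** *Let $D$ be the closed unit ball of $\ell_p$ and let $f$ be given by (4.1). For every $\xi\in\ell_q$ with $\|\xi\|<1/2$, the problem (SEP$_\xi$) has a unique solution, but it is not well-posed of any order $s<2p$.*

*Proof.* By Lemma 4.1(iv), $T$ maps $B(0,1/2)$ into $D$. The point $\bar x=T\xi$ is a solution by (4.3). If $x$ is any solution, differentiation along the segment from $x$ to $\bar x$ gives $\langle Ax-\xi,\bar x-x\rangle\ge0$. Hence $x=\bar x$ by Lemma 4.1(ii).

Fix $\delta>0$ with $\|\xi\|+\delta^{2p-1}\le1/2$, and put

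$$x^n=T\big(P_n\xi+\delta^{2p-1}e_n\big)\in D.$$

Then $Q_{n+1}x^n=0$, so the definition of $A$ gives $x^n_n=\delta$. Moreover, $(Ax^n)_j=\xi_j$ for $j<n$. For $y\in D$, it follows that

$$f(x^n,y)-\langle P_n\xi,y-x^n\rangle=\sum_{j<n}\sigma_j(x^n)\beta(x^n_j,y_j)+\frac{\delta^p}p\big(|y_n|^p-\delta^p\big)\ge-\frac{\delta^{2p}}p.$$

Therefore

$$g_\xi(x^n)\le\frac{\delta^{2p}}p+2\|Q_n\xi\|,\qquad\|x^n-\bar x\|\ge\delta-|\bar x_n|.$$

Suppose that the problem is well-posed of order $s$, with constant $c$. Letting $n\to\infty$ gives $c\delta^s\le\delta^{2p}/p$ for all small $\delta>0$. Thus $s\ge2p$. □

Define the *critical order* of $X$ as the infimum of the numbers $s$ with the following property: every monotone bifunction on a nonempty bounded closed convex subset of $X$ has arbitrarily small linear perturbations which are well-posed of order $s$.

**Corollary 4.3.** *A $p$-uniformly convex space containing an isomorphic copy of $\ell_p$ has critical order $2p$. In particular, the critical order is $4$ for every infinite dimensional Hilbert space, and $2\max\{r,2\}$ for $L^r[0,1]$, $1<r<\infty$.*

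*Proof.* The upper bound follows from Theorem 3.3 and Example 2.5(a). For the lower bound, transfer the problem of Theorem 4.2 to the copy of $\ell_p$. Small functionals on $X$ restrict to small functionals on that copy. Finally, $L^r[0,1]$ is $\max\{r,2\}$-uniformly convex and contains copies of both $\ell_r$ and $\ell_2$. □

The same example shows that the exponents in Lemma 3.1 and the bound $1/(2p-1)$ in Theorem 3.2 are optimal. For $p=2$, it also shows that the conclusion of Mignot's theorem can fail at every point of a separable Hilbert space.

**Corollary 4.4.** *Let $\alpha_0=1/(2p-1)$. The monotone map $T:\ell_q\to\ell_p$ is globally Hölder continuous with exponent $\alpha_0$, and*

$$\sup_{\|h\|\le r}\|T(\xi+h)-T\xi\|\ge r^{\alpha_0}\quad\text{for all }\xi\in\ell_q,\ r>0.$$

*Moreover, $T$ is nowhere Gâteaux differentiable.*

*Proof.* Hölder continuity follows from Lemma 4.1(ii). By Lemma 4.1(iv),

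$$\|T(\xi+h)-T\xi\|\ge\|Q_n(\xi+h)\|^{\alpha_0}-\|Q_nT\xi\|. \tag{4.5}$$

Taking $h=re_n$ and letting $n\to\infty$ proves the lower bound.

Next choose $n_1<n_2<\cdots$ such that $\|Q_{n_k}\xi\|$ and $\|Q_{n_k}T\xi\|$ are at most $8^{-k}$. Put $h=\sum_k2^{-k}e_{n_k}$. Since $\alpha_0\le1/3$, inequality (4.5) gives

$$2^k\|T(\xi+2^{-k}h)-T\xi\|\ge2^k\Big(\big(\tfrac12\,4^{-k}\big)^{1/3}-8^{-k}\Big)\to\infty.$$

Thus the difference quotients in the direction $h$ are unbounded. □

## 5. M-well-posedness with two criteria

Suppose that the components of $f:D\times D\to\mathbb R^m$ are monotone bifunctions on a bounded closed convex subset of $\ell_p$. By Theorem 3.3, a single small functional, subtracted from every component, makes all the rational convex combinations of the components well-posed of every order above $2p$. Nevertheless, it may be impossible to make the vector problem M-well-posed.

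We need an extension lemma, related to the representation of monotone operators by saddle functions due to Krauss [10].

**Lemma 5.1.** *Let $Z$ be a Banach space, let $D\subseteq Z$ be bounded and convex, and let $M\subseteq D\times Z^*$ be nonempty, bounded and monotone. There is a Lipschitz monotone bifunction $F$ on $D$, concave in its first variable, such that*

$$F(u,v)\ge\langle a,v-u\rangle\quad\text{for all }(u,a)\in M,\ v\in D.$$

*Proof.* Let $L$ bound the norms of the second components of $M$. By Theorem 2.3(iii) and Zorn's lemma, we may enlarge $M$ within $D\times B(0,L)$, keeping it monotone, until its first projection is $D$. Put

$$F(u,v)=\sup\Big\{\sum_i\theta_i\langle a_i,v-u_i\rangle-L\Big\|u-\sum_i\theta_iu_i\Big\|\Big\}.$$

The supremum is over finite families $(u_i,a_i)\in M$ with weights $\theta_i\ge0$ of sum $1$.

The function $F$ is finite, $L$-Lipschitz in each variable, and convex in $v$. Mixing two weighted families shows that it is concave in $u$. Families with one member give the asserted inequality, and hence $F(u,u)\ge0$.

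Take a family $(\theta_i,u_i,a_i)$ for $F(u,v)$ and a family $(\theta'_k,v_k,b_k)$ for $F(v,u)$. Since $\|a_i\|,\|b_k\|\le L$, the sum of the two expressions in braces is at most

$$\sum_{i,k}\theta_i\theta'_k\langle a_i-b_k,v_k-u_i\rangle\le0.$$

Thus $F(u,v)+F(v,u)\le0$, and in particular $F(u,u)=0$. □

The next construction attaches new coordinate directions to a dense set of parameters, and then estimates the measure of the parameters which a perturbation can affect. This device is inspired by Matoušek and Matoušková [11].

**Theorem 5.2.** *Let $2\le p<\infty$ and $K=\mathbb R^2_+$. There exist a bounded closed convex set $D\subseteq\ell_p$, a uniformly continuous map $f=(f^0,f^1):D\times D\to\mathbb R^2$ and $\varepsilon>0$ with the following properties.*

(i) *Both components of $f$ are monotone bifunctions and are concave in the first variable.*

(ii) *For every $\xi=(\xi^0,\xi^1)$ with $\|\xi^0\|,\|\xi^1\|\le\varepsilon$, the problem (SEP$_\xi$) has solutions and its gap map has nonempty values, but it is not M-well-posed.*

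*Proof.* **Step 1. A Cantor set of weights.** Let

$$\Delta=\Big\{\tfrac14+\sum_{k\ge1}\omega_k3^{-k}:\omega_k\in\{0,1\}\Big\}\subseteq\big[\tfrac14,\tfrac34\big].$$

Let $\nu$ be the probability on $\Delta$ for which the digits $\omega_k$ are independent and uniform. If the digits of $t,t'\in\Delta$ first differ at the index $k$, then $|t-t'|\ge3^{-k}/2$. In this case we put

$$d(t,t')=\tfrac14k^{-2}3^{-k}.$$

We also put $d(t,t)=0$. The function $d$ is continuous. Since $3^{3/5}<2$, there is a constant $C_1$ such that

$$\nu\{t:d(t,t')\le\eta\}\le C_1\eta^{3/5}\quad\text{for all }t'\in\Delta,\ \eta>0. \tag{5.1}$$

As $d(t,t')\le|t-t'|$, an interval of length $\eta$ also has measure at most $C_1\eta^{3/5}$.

Let $W$ be the set of nonempty finite binary words, and let $t|k$ be the word formed by the first $k$ digits of $t$. Put

$$h(t)=\sum_{k\ge1}k^{-2}e_{t|k}\in\ell_1(W).$$

Define $\gamma(t)\in\ell_\infty(W)$ as follows. If $w$ is obtained from some $t|k$ by changing its last digit, then $\gamma(t)_w$ is $1$ when $w$ ends in $1$, and $-1$ when $w$ ends in $0$. All other coordinates are zero.

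We have $\langle\gamma(t),h(t)\rangle=0$. If $t$ and $t'$ first differ at $k$, then $\langle\gamma(t),h(t')\rangle=k^{-2}\operatorname{sign}(t'-t)$. Hence, for every real $\lambda$,

$$\big\langle(t-\lambda)\gamma(t)-(t'-\lambda)\gamma(t'),\,h(t)-h(t')\big\rangle=k^{-2}|t-t'|\ge2d(t,t'). \tag{5.2}$$

Define the injective operator $J:\ell_1(W)\to\ell_p(W)$ by $Je_w=\frac1{24}3^{-|w|}e_w$, where $|w|$ is the length of $w$. Then

$$\|J(h(t)-h(t'))\|\le\tfrac1{12}\sum_{j\ge k}j^{-2}3^{-j}\le\tfrac12d(t,t'). \tag{5.3}$$

**Step 2. The bifunction.** The closed convex hull $H$ of $h(\Delta)$ is compact in $\ell_1(W)$. Put

$$\widetilde D=H\times B(0,2)\subseteq\ell_1(W)\times\ell_p.$$

Choose a sequence $(t_n,\kappa_n)$ in $\Delta\times(0,1]$ which visits every nonempty open set infinitely often.

Call a pair $(n,a)$, with $a\in\ell_q$, *admissible* if $\|a\|\le2^{-2p}$, $Q_na=0$ and

$$|a_j|\le\tfrac14\|Q_ja\|^{4/3}+d(t_n,t_j)\quad\text{for all }j<n. \tag{5.4}$$

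For such a pair, Lemma 4.1(iv) gives $\|Ta\|\le1/2$ and $Q_nTa=0$. Put

$$u(n,a)=(h(t_n),\,Ta+e_n)\in\widetilde D.$$

For $\lambda\in\{0,1\}$, let $M_\lambda$ consist of all pairs

$$\Big(u(n,a),\ \big((t_n-\lambda)\gamma(t_n)+J^*\zeta,\ a\big)\Big),$$

where $(n,a)$ is admissible and $\zeta\in\ell_q(W)$ has norm at most $1$. These sets are nonempty and bounded.

To see that they are monotone, take two members given by $(n,a,\zeta)$ and $(n',a',\zeta')$, with $n\le n'$. By (5.2) and (5.3), the $\ell_1(W)$ factor contributes at least $d(t_n,t_{n'})$ to the pairing of their differences. Since $a_n=a_{n'}=a'_{n'}=0$, the $\ell_p$ factor contributes

$$\langle a'-a,Ta'-Ta\rangle-a'_n\ge\tfrac14\|Q_nTa'\|^{2p}-a'_n\ge\tfrac14\|Q_na'\|^{4/3}-a'_n.$$

Here we used Lemma 4.1(iii) and (iv), together with $2p/(2p-1)\le4/3$ and $\|a'\|\le1$. The last expression is zero if $n=n'$. If $n<n'$, it is at least $-d(t_n,t_{n'})$ by (5.4). Thus $M_\lambda$ is monotone.

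Let $F^\lambda$ be the bifunction given by Lemma 5.1 for $M_\lambda$. For $u=(\mu,x)\in\widetilde D$, put

$$\psi(u)=\sum_n\kappa_n\big(x_n-\tfrac12\big)_+.$$

This function is convex. It is also Lipschitz, since at most $4^p$ terms are nonzero at any point. Define

$$f^\lambda(u,v)=F^\lambda(u,v)+\psi(v)-\psi(u),\qquad\lambda\in\{0,1\}.$$

We identify $\widetilde D$ with $D=J(H)\times B(0,2)$ through the map $(\mu,x)\mapsto(J\mu,x)$. The set $D$ is bounded, closed and convex in $\ell_p(W)\oplus_p\ell_p$, a space isometric to $\ell_p$. Since $H$ is compact, this affine identification is uniformly continuous in both directions. Hence $f$ is uniformly continuous on $D\times D$, and (i) holds.

Let $\xi^\lambda=(\zeta^\lambda,a^\lambda)$, $\lambda\in\{0,1\}$, have norms at most $\varepsilon\le2^{-2p}$. For $t\in[0,1]$, write

$$\zeta(t)=(1-t)\zeta^0+t\zeta^1,\qquad a(t)=(1-t)a^0+ta^1,\qquad\Phi^t=(1-t)f^0_{\xi^0}+tf^1_{\xi^1}.$$

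From now on, $S_0$ and $\varphi$ refer to (SEP$_\xi$).

By Theorem 2.3(i), the scalar problem for $\Phi^{1/2}$ has a solution, and this solution belongs to $S_0$. Conversely, if $u\in S_0$, the convex set $f_\xi(u,D)+K$ misses $-\operatorname{int}K$. By separation, $u$ solves the scalar problem for some $\Phi^t$.

For any $u\in D$, the set $\{v\in D:f_\xi(u,v)\in-K\}$ is nonempty, convex and weakly compact. Minimizing $\Phi^{1/2}(u,\cdot)$ on it shows that

$$\varphi(u)\cap(-K)\ne\emptyset. \tag{5.5}$$

**Step 3. Admissible pairs for a given perturbation.** Fix $N$ and put $b(t)=P_Na(t)$. We claim that the set

$$V_N=\Big\{t\in\Delta:|b_j(t)|<\tfrac14\|Q_jb(t)\|^{4/3}+d(t,t_j)\ \text{ for all }j<N\Big\},$$

which is open in $\Delta$, is nonempty once $\varepsilon$ is below a constant independent of $N$ and $\xi$.

Suppose that $t\in\Delta\setminus V_N$ is not one of $t_1,\dots,t_{N-1}$. Choose $j<N$ for which the inequality fails. Then $b_j(t)\ne0$, so there is an integer power $\eta$ of $2$ with $\eta/2<|b_j(t)|\le\eta$. We have $\eta<2\varepsilon$ and

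$$|b_j(t)|>\eta/2,\qquad\|Q_jb(t)\|\le(4\eta)^{3/4},\qquad d(t,t_j)\le\eta. \tag{5.6}$$

Let $E_\eta$ be the set of $t\in\Delta$ which satisfy (5.6) for some $j<N$. We estimate its measure.

The sets

$$I_j=\{t\in[0,1]:\|Q_jb(t)\|\le(4\eta)^{3/4}\}$$

are closed intervals, possibly empty. They increase with $j$, and $I_N=[0,1]$. Put $l=\eta^{1/40}$, and let $j_0$ be the first index for which $I_{j_0}$ has length at least $l$.

The points which satisfy (5.6) with $j<j_0$ lie in one interval of length less than $l$. Their measure is at most $C_1l^{3/5}$.

The affine map $t\mapsto Q_{j_0}b(t)$ has norm at most $(4\eta)^{3/4}$ at two points of $[0,1]$ at distance at least $l$. Its norm on $[0,1]$ is therefore at most

$$3(4\eta)^{3/4}/l\le9\eta^{3/4}/l.$$

If $|b_j(t)|>\eta/2$ for some $t\in[0,1]$, the same inequality holds at $t=0$ or at $t=1$. The number of such indices $j\ge j_0$ is thus at most

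$$2\big(18\eta^{-1/4}/l\big)^q\le2\big(18\eta^{-1/4}/l\big)^2.$$

By (5.1), each of them contributes a set of measure at most $C_1\eta^{3/5}$. Altogether,

$$\nu(E_\eta)\le C_2\big(\eta^{3/200}+\eta^{1/20}\big),$$

where $C_2$ is an absolute constant. Fix $\varepsilon$ so small that the sum of these bounds, over all integer powers $\eta<2\varepsilon$ of $2$, is less than $1$. Then $\nu(V_N)>0$, which proves the claim.

**Step 4. Large coordinates of solutions.** Let $\kappa>0$. We claim that only finitely many indices $n$ with $\kappa_n>\kappa$ admit a point $(\mu,x)\in S_0$ with $x_n>3/4$.

Put $G^t(u,v)=\Phi^t(u,v)-\psi(v)+\psi(u)$. Each $G^t$ is a monotone bifunction, and $|G^t-G^{t'}|\le C_3|t-t'|$ on $D\times D$ for some constant $C_3$. Suppose that $u$ and $u'$ solve the scalar problems for $\Phi^t$ and $\Phi^{t'}$. Test both problems at $(u+u')/2$ and use convexity in the second variable. This gives

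$$\psi(u)+\psi(u')-2\psi\Big(\frac{u+u'}2\Big)\le\frac{G^t(u,u')+G^{t'}(u',u)}2\le C_3|t-t'|. \tag{5.7}$$

Write $u=(\mu,x)$ and $u'=(\mu',x')$. Every coordinate contributes a nonnegative amount to the left side of (5.7). If $x_n>3/4$ and $x'_n\le1/4$, the contribution of the $n$-th coordinate is

$$\kappa_n\min\{x_n-\tfrac12,\ \tfrac12-x'_n\}\ge\kappa_n/4.$$

If the claim were false, there would be indices $n_k\to\infty$ with $\kappa_{n_k}>\kappa$, and solutions $(\mu^k,x^k)$ with $x^k_{n_k}>3/4$. Each of these solves the scalar problem for some weight $s_k\in[0,1]$, and we may assume that $(s_k)$ converges. For fixed $k$ and all large $i$, we have $x^k_{n_i}\le1/4$. Then (5.7) gives $\kappa/4\le C_3|s_i-s_k|$, contradicting the convergence of $(s_k)$.

**Step 5. A maximizing sequence away from the solutions.** For each $N$, there are infinitely many $n\ge N$ such that

$$t_n\in V_N,\qquad\frac1{2N}<\kappa_n<\frac1N.$$

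By Step 4, we can choose one of them so that $x_n\le3/4$ for all $(\mu,x)\in S_0$. Put $t=t_n$ and $a=P_Na(t)$. The pair $(n,a)$ is admissible: (5.4) holds for $j<N$ because $t\in V_N$, and for $N\le j<n$ because $a_j=0$.

Let $u_N=u(n,a)$. The $n$-th coordinate of its second component is $1$, so

$$\operatorname{dist}(u_N,S_0)\ge\tfrac14. \tag{5.8}$$

Apply the inequality of Lemma 5.1 to the members of $M_0$ and $M_1$ given by $(n,a,\zeta(t))$. In the combination with weights $1-t$ and $t$, the terms containing $\gamma(t)$ cancel. We obtain

$$(1-t)F^0(u_N,v)+tF^1(u_N,v)\ge\big\langle(J^*\zeta(t),a),\,v-u_N\big\rangle\quad\text{for all }v\in\widetilde D.$$

Also $\psi\ge0$ and $\psi(u_N)=\kappa_n/2$. Consequently,

$$\Phi^t(u_N,v)\ge-\tau_N\quad\text{for all }v,\qquad\text{where }\ \tau_N=4\max_{\lambda\in\{0,1\}}\|Q_Na^\lambda\|+\frac1N\to0.$$

By (5.5), choose $z=(z_0,z_1)\in\varphi(u_N)$ with $z_0,z_1\le0$. Then $(1-t)z_0+tz_1\ge-\tau_N$, and both weights are at least $1/4$. Hence $|z_0|+|z_1|\le4\tau_N$. Thus $(u_N)$ is a maximizing sequence, and (5.8) shows that the problem is not M-well-posed. □

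## 6. Conclusions

For real problems of monotone type on bounded subsets of $p$-uniformly convex spaces, a small linear perturbation gives M-well-posedness without norm compactness, and it gives every order above $2p$. If the space also contains $\ell_p$, this threshold is optimal, and it is twice the order available for minimization. In $\ell_p$, $p\ge2$, linear perturbations can fail to give M-well-posedness as soon as there are two criteria, even for monotone concave-convex data.

We have not settled the endpoint. Lemma 3.1 gives the exact exponent $1/(2p-1)$ at each prescribed scale, but its iteration loses a constant factor at every step. It remains open whether Theorem 3.3 holds with $s=2p$.
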